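# The Exact Worst-Case Number of Instrumental Variables for Large Stable Linear Non-Gaussian Cyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causally sufficient linear non-Gaussian model with feedback is identifiable when every directed cycle contains a variable with a known instrument. Assuming stability, meaning spectral radius below one, can reduce the number of instruments required. We determine how large a reduction can be guaranteed. Suppose there are $Q\ge2$ outcomes and $\tau$ is the smallest number of them that meets every cycle. We prove that $\min\{\tau,Q-2\}$ suitably placed instruments always suffice under stability. For all sufficiently large $Q$, this bound is attained for every value of $\tau$. It is still attained when the spectral radius is known to lie below any fixed positive threshold, with the required $Q$ depending on that threshold. The lower bound comes from a nilpotent model whose outcomes form two groups, such that exchanging the equations of any two outcomes in one group gives a stable, observationally equivalent model with a different graph.

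**Keywords:** Causal discovery, Directed cyclic graph, Feedback vertex set, Instrumental variable, Lower bound, Stability.

## 1. Introduction

When the visits of a longitudinal study are months apart, outcomes can act on one another many times between two measurements. Such feedback appears in the data as a directed cycle among variables recorded at the same visit. Cycles make causal discovery harder. With linear effects and independent non-Gaussian errors, an acyclic graph is determined by the observational distribution (Shimizu et al., 2006). A cyclic graph is determined only up to an equivalence class, because independent component analysis (ICA, Comon 1994) recovers the structural equations without revealing which outcome each equation belongs to (Lacerda et al., 2008).

Two kinds of prior knowledge are used to select a member of this class. One is stability, which requires the coefficient matrix to have spectral radius below one. Lacerda et al. (2008, Theorem 6) showed that a stable model with disjoint cycles has no stable equivalent, and observed that this can fail when cycles intersect. The other is instrumental information. Jin et al. (2025, Theorem 9) showed that any graph is identified once every cycle contains an outcome with a known instrument, such as its own lagged value. Their theorem uses $\tau$ instruments, where $\tau$ is the size of a smallest feedback vertex set. With $Q$ outcomes, $\tau$ can be as large as $Q-1$.

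The longitudinal model of Jin et al. (2025) is assumed to be stable, but their identification theorem does not use that assumption. Their Remark 12 shows by example that stability can make an instrument redundant. The saving can be large: a stable model made of $Q/2$ disjoint two-cycles has $\tau=Q/2$ and needs no instruments. This suggests looking for a version of their theorem that requires far fewer instruments for every stable model, or at least for every model with small spectral radius.

Related work does not settle this question. Dai et al. (2024) recovered the stable member locally when cycles are disjoint, and Drton et al. (2025) also worked with disjoint cycles. Madaleno et al. (2026) avoided the choice of a member by estimating the graph of strongly connected components. Sharifian et al. (2025) compared intervention designs with a feedback vertex set lower bound, but their candidates include the unstable members. The survey of Ni (2026) discusses both stability and instruments. Placing copies of the four-variable example of Jin et al. (2025) side by side shows that $\lfloor Q/4\rfloor$ instruments can be necessary under stability. We know of no published bound close to $Q$.

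In this paper we find the exact answer for large $Q$. Our contributions are the two matching bounds. First, every stable model is identified by $\min\{\tau,Q-2\}$ suitably placed instruments. Second, for all sufficiently large $Q$ and every $\tau$, some stable model needs that many, even under an arbitrarily small fixed bound on the spectral radius. Thus, as a function of $Q$ and $\tau$, the count of Jin et al. (2025) can be lowered by exactly one when $\tau=Q-1$, and cannot be lowered otherwise.

Section 2 describes the model. Section 3 states the results and explains the construction. Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Data-Generating Model

Let $Y_j\in\mathbb R^Q$ be the outcomes of one individual at visit $j$. Let $Z_j$ collect the covariates and lagged outcomes that enter at that visit. The model of Jin et al. (2025) can be written as

$$Y_j=\mu+BY_j+AZ_j+E_j. \tag{1}$$

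The matrix $B=(\beta_{pq})$ of instantaneous effects is real and has zero diagonal, and $W=I-B$ is invertible. Its graph $\mathcal G(B)$ has vertex set $[Q]=\{1,\dots,Q\}$, with an edge $q\to p$ when $\beta_{pq}\ne0$. We keep their two assumptions.

**Assumption 1 (Causal Sufficiency)** *The outcomes have no hidden common causes, and $E_j$ is independent of the covariates and of earlier visits.*

**Assumption 2 (Non-Gaussian Noise)** *The components of $E_j$ are mutually independent, continuous and non-Gaussian.*

**Definition 1 (Instrumental Variable)** *A component of $Z_j$ is an instrument for outcome $q$ if its column of $A$ is nonzero in row $q$ and nowhere else. We call $q$ its target.*

The target of an instrument is prior knowledge. For $\theta\in(0,1]$, we call $B$ *$\theta$-stable* if its spectral radius satisfies $\rho(B)<\theta$. Ordinary stability is the case $\theta=1$.

## 3. Causal Identification Theory

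We first define the number of instruments that a stable model needs. We then state the main theorems, describe the ingredients of their proofs, and return to the longitudinal model.

### 3.1 Preliminaries

A permutation $\pi$ of $[Q]$ is *admissible* if $W_{\pi(q),q}\neq0$ for every $q$. Let $D_\pi$ be the matrix that keeps these $Q$ entries of $W$ and is zero elsewhere. Multiplying $WY_j=\mu+AZ_j+E_j$ by $D_\pi^{-1}$ gives another model of the form (1), with

$$B^\pi=I-D_\pi^{-1}W,\qquad A^\pi=D_\pi^{-1}A,\qquad \mu^\pi=D_\pi^{-1}\mu,\qquad E_j^\pi=D_\pi^{-1}E_j. \tag{2}$$

In this model, outcome $q$ receives the rescaled equation of outcome $\pi(q)$. The new model satisfies Assumptions 1–2 and generates the same data.

The matrices $B^\pi$ form the *ICA equivalence class* of $B$ (Lacerda et al., 2008). They are distinct, since no two rows of $W$ are proportional. An instrument for $q$ becomes an instrument for $\pi^{-1}(q)$. Hence $B^\pi$ is compatible with a known set of targets exactly when $\pi$ fixes each target.

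**Definition 2 (Instrument Number)** *Let $B$ be $\theta$-stable. A set $S\subseteq[Q]$ of targets $\theta$-identifies $B$ if the identity is the only admissible permutation $\pi$ that fixes every element of $S$ and satisfies $\rho(B^\pi)<\theta$. The instrument number $\iota_\theta(B)$ is the smallest size of such a set.*

The targets in this definition may depend on the true model. A lower bound on $\iota_\theta(B)$ therefore applies to every way of choosing them.

Let $\tau(B)$ be the smallest size of a set that meets every directed cycle of $\mathcal G(B)$. Each nontrivial cycle of an admissible permutation is a directed cycle of $\mathcal G(B)$, so

$$\iota_\theta(B)\le\tau(B)\le Q-1. \tag{3}$$

The first inequality is the bound given by Theorem 9 of Jin et al. (2025). We write $B^{(pq)}$ for the member obtained from the transposition of $p$ and $q$.

**Example 3** Consider

$$B=\begin{pmatrix}0&1&0\\-2&0&1\\0&5/4&0\end{pmatrix},\qquad B^{(12)}=\begin{pmatrix}0&-1/2&1/2\\1&0&0\\0&5/4&0\end{pmatrix}.$$

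The characteristic polynomials are $\lambda^3+3\lambda/4$ and $\lambda^3+\lambda/2-5/8$. The second has a single real root $r\in(5/8,1)$, and its other roots have squared modulus $5/(8r)<1$. Both matrices are therefore stable, and $\iota_1(B)=\tau(B)=1$. The strong loop between outcomes 1 and 2 in $B$ is offset by the loop through outcome 3.

### 3.2 Main Results

Our main result gives the best bound on $\iota_\theta(B)$ in terms of $Q$ and $\tau(B)$ when $Q$ is large.

**Theorem 4 (Worst-Case Number of Instruments)** *Fix $\theta\in(0,1]$.*

*(i) For every $Q\ge2$ and every $\theta$-stable $B$, we have $\iota_\theta(B)\le\min\{\tau(B),Q-2\}$.*

*(ii) There is a $Q_0(\theta)$ such that, for all $Q\ge Q_0(\theta)$ and all $k\in\{0,\dots,Q-1\}$, some $\theta$-stable $B$ on $Q$ outcomes satisfies*

$$\tau(B)=k,\qquad \iota_\theta(B)=\min\{k,Q-2\}.$$

*If $k\le Q-2$, then $B$ can be chosen nilpotent, and such that every set of fewer than $k$ targets is compatible with a $\theta$-stable member whose graph differs from $\mathcal G(B)$.*

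The lower bound rests on the following model.

**Theorem 5 (Two-Group Model)** *Fix $\theta\in(0,1]$ and $\varepsilon\in(0,1)$. For all sufficiently large $Q$, there are a nilpotent $Q\times Q$ matrix $B$ with zero diagonal and a partition of $[Q]$ into two groups such that, for any distinct $p,q$ in the same group:*

*(i) the transposition $(pq)$ is admissible and $\rho(B^{(pq)})<\theta$;*

*(ii) $\mathcal G(B^{(pq)})$ contains an edge that is absent from $\mathcal G(B)$;*

*(iii) for some $s\in\{-1,1\}$, the entries in positions $(p,q)$ and $(q,p)$ are within $\varepsilon$ of $s$ and $-s$ in $B$, and within $\varepsilon$ of $-s$ and $s$ in $B^{(pq)}$.*

Any $Q-3$ targets leave three outcomes without instruments, and two of these share a group. The resulting pair of models disagrees about the graph and about the signs of two direct effects of magnitude close to one.

**Remark 6** *The ambiguity is not confined to a null set of coefficients. Properties (i)–(iii), with strict inequalities in (iii), and the $\theta$-stability of $B$ persist under small changes to the nonzero entries of $B$. They therefore hold on a nonempty open subset of the parameter space of $\mathcal G(B)$.*

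**Remark 7** *The lower bound also applies to single-variable experiments. A perfect intervention on an outcome other than $p$ and $q$ replaces the same equation in $B$ and $B^{(pq)}$. The two manipulated systems then have the same solutions.*

We now describe the ingredients. The first relates the spectrum of $B^\pi$ to $B$.

**Lemma 8** *For every admissible $\pi$,*

$$D_\pi(I-zB^\pi)=(1-z)D_\pi+zW=(I-zB)+(1-z)(D_\pi-I). \tag{4}$$

*Suppose that $B$ is nilpotent and $\beta_{pq}\beta_{qp}\ne0$. Let $R_{[p,q]}(z)$ be the submatrix of $R(z)=\sum_{t\ge0}z^tB^t$ on rows and columns $p,q$. Then*

$$-\beta_{pq}\beta_{qp}\det(I-zB^{(pq)})=\det\left\{I_2-(1-z)\begin{pmatrix}1&\beta_{pq}\\ \beta_{qp}&1\end{pmatrix}R_{[p,q]}(z)\right\}. \tag{5}$$

Taking determinants in (4) and summing over all transpositions gives an inequality involving $\operatorname{tr}B^2$ and $\operatorname{tr}B^3$. It implies that the two groups in Theorem 5 cannot be replaced by one.

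**Proposition 9** *If $Q\ge2$ and $B$ is stable, then some transposition is inadmissible or gives an unstable member.*

For the lower bound, (5) reduces the stability of $B^{(pq)}$ to a condition on four entries of each power of $B$. The next lemma supplies suitable values for these entries.

**Lemma 10** *For every $\theta\in(0,1]$ there are real polynomials $a,b$, both of the form $z+O(z^2)$, such that*

$$\Gamma(z)=\det\left\{I_2-(1-z)\begin{pmatrix}1&1\\-1&1\end{pmatrix}\begin{pmatrix}1&a(z)\\-b(z)&1\end{pmatrix}\right\}$$

*satisfies $|\Gamma(z)-1|\le1/2$ whenever $|z|\le1/\theta$.*

Up to sign, we would like $R(z)$ to have $a(z)$ above its diagonal and $-b(z)$ below it. This triangular pattern has a low-rank approximation, obtained by the standard method of fingerprinting modulo primes (see Kushilevitz and Nisan, 1997). From now on $L=\lceil\log_2Q\rceil$, and $\mathbf 1_U$ is the indicator vector of a set $U$.

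**Lemma 11** *There is a $Q\times Q$ matrix $T=L^{-3}\sum_{e}\mathbf 1_{U_e}\mathbf 1_{V_e}^{\top}$, with $O(L^7\log L)$ terms as $Q\to\infty$, such that*

$$|T_{pq}-\mathbf 1\{p<q\}|\le1/L\quad\text{for all }p,q.$$

*For each $e$, the sets $U_e$ and $V_e$ are disjoint, and each lies within one residue class modulo $5$.*

The main difficulty is to prescribe $B,B^2,\dots,B^K$ simultaneously. The classical device in linear systems theory is a chain of delay variables (Kailath, 1980). Here such variables would count towards $Q$ without adding to the number of instruments needed. We instead spread each delay variable thinly over many existing outcomes, so that it barely changes any single coefficient.

**Lemma 12 (Prescribing the Powers of a Nilpotent Matrix)** *Fix an integer $K\ge2$ and reals $H\ge1$ and $\delta>0$. The following holds for all sufficiently large $Q$. Let $1\le N\le L^8$. For $c=1,\dots,N$, let $u_c,v_c\in[-2,2]^Q$ and $f_{c1},\dots,f_{cK}\in[-H,H]$. Suppose that*

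*(a) for each $c$, the supports of $u_c$ and $v_c$ are disjoint and each has size at most $\lceil Q/5\rceil$;*

*(b) $|v_c^\top u_d|\le Q^{2/3}$ for all $c,d$.*

*Put $M_t=\sum_cf_{ct}u_cv_c^\top$ and $J=\{1,\dots,L^2\}$. Then there is a real matrix $B$ with zero diagonal such that*

*(i) $B^{K+1}=0$, and all entries of $B^t-M_t$ have modulus at most $\delta$ for $1\le t\le K$;*

*(ii) for each row $p$ there is an index $c(p)$ such that $\beta_{pq}=(M_1)_{pq}$ for every $q\in J$ outside the support of $v_{c(p)}$.*

The vectors of Lemma 11 need not satisfy the near-orthogonality condition (b). We enforce it by multiplying the columns of the desired pattern by random signs. Pairs of outcomes with equal signs keep the pattern of Lemma 10, and this produces the two groups. Part (ii) lets us place exact zeros in $B$, so that the competing models have different graphs.

Finally, we return to model (1). The next corollary also covers auxiliary variables with several known children.

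**Corollary 13** *Let $\theta$, $Q$ and $B$ be as in Theorem 5, and consider any model (1) with this $B$ that satisfies Assumptions 1–2. Suppose the investigator knows that $\rho(B)<\theta$, and knows the exact set of children in $Y_j$ of each of $k$ components of $Z_j$. Assume either that*

*(i) these components are instruments and $k\le Q-3$; or that*

*(ii) their sets of children are arbitrary and $k<\log_2Q-1$.*

*Then a second model satisfies Assumptions 1–2, agrees with this knowledge, generates the same data, and has a different instantaneous graph. For any numbers of individuals and visits, every estimator of that graph errs with probability at least $1/2$ under one of the two models.*

Part (ii) is tight to within one. If the sets of children of $\lceil\log_2Q\rceil$ components encode the outcomes in binary, then only the identity permutation preserves those sets. This is the separating-system idea used for experiments by Eberhardt et al. (2005), and it does not need stability.

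## 4. Conclusion

For large stable models, the worst-case number of instruments is exactly $\min\{\tau,Q-2\}$, whatever fixed bound is placed on the spectral radius. A substantially smaller guarantee must use further information about the graph or its coefficients. One example is the assumption of Rothenhäusler et al. (2015) that every cycle has coefficient product of modulus below one.

Our lower bound is a worst-case and asymptotic statement. The two-group model is dense and relies on cancellation among many loops. The threshold $Q_0(\theta)$ produced by the proof is very large, and we have not tried to optimize it. The upper bound holds for every $Q\ge2$, and for $\theta=1$ Example 3 attains it at $Q=3$.

Two questions remain. We do not know whether $Q-2$ is attained for every $Q$ when $\theta=1$. Also, if one set of targets must work for all stable members of a class, our results place the worst case at $Q-2$ or $Q-1$ for large $Q$, but do not decide between them.

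## Appendix A. Technical Proofs

We repeatedly use the fact that $\rho(C)<\theta$ if and only if $\det(I-zC)$ has no zero in the disc $|z|\le1/\theta$.

### A.1 Proof of Theorem 4

**Proof** (i) By Proposition 9, some transposition $(pq)$ is inadmissible or gives an unstable member. It is the only nonidentity permutation that fixes every element of $[Q]\setminus\{p,q\}$. That set therefore $\theta$-identifies $B$. Combining this with (3) proves (i).

(ii) Let $Q_1\ge3$ be such that Theorem 5 holds with $\varepsilon=1/2$ for all $Q\ge Q_1$.

*Case $Q_1-2\le k\le Q-2$.* Take the model of Theorem 5 on $k+2$ outcomes and add $Q-k-2$ isolated outcomes. A set of fewer than $k$ targets misses at least three of the original outcomes, and two of them share a group. Their transposition fixes all targets and gives a $\theta$-stable member with a different graph. Hence $\tau(B)\ge\iota_\theta(B)\ge k$.

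By Theorem 5(ii), some edge between two distinct original outcomes is absent. Removing the other $k$ original outcomes leaves an acyclic graph, so $\tau(B)\le k$.

*Case $k=Q-1$.* Take the model of Theorem 5 on $Q$ outcomes and replace its zero off-diagonal entries by small nonzero numbers. By continuity, $B$ and all the within-group members $B^{(pq)}$ remain $\theta$-stable, so $\iota_\theta(B)\ge Q-2$. Equality follows from (i). The graph is now complete, so $\tau(B)=Q-1$.

*Case $k<Q_1-2$.* We first construct a model with $\tau=1$. The function

$$\varphi(z)=\frac{3^{z^2(1-z)/2}-1+z-z^2}{1-z^2}$$

is entire, because its numerator vanishes at $z=\pm1$. It has real Taylor coefficients and equals $z+O(z^2)$. Since $3^{z^2(1-z)/2}$ has no zeros, a sufficiently long Taylor polynomial $g(z)=\sum_{t=1}^{m}g_tz^t$ of $\varphi$ satisfies

$$1-z+z^2+(1-z^2)g(z)\ne0\quad\text{for }|z|\le1/\theta. \tag{6}$$

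Here $g_1=1$, and we take $m$ to be the degree of $g$, so that $g_m\ne0$.

On $m+2$ outcomes, set $\beta_{21}=-1$ and

$$\beta_{1,t+1}=g_t,\qquad \beta_{2,t+2}=g_t,\qquad \beta_{t+2,t+1}=1\qquad(1\le t\le m),$$

with all other entries zero. There is a two-cycle on $\{1,2\}$ and every cycle contains outcome 2, so $\tau=1$.

The block of $I-zB$ on $\{3,\dots,m+2\}$ is unit lower triangular. Taking its Schur complement gives

$$\det(I-zB)=\det\begin{pmatrix}1&-g\\ z&1-zg\end{pmatrix}=1,$$

so $B$ is nilpotent. For $\pi=(12)$ we have $\det D_\pi=1$, and $D_\pi-I$ is supported on the leading $2\times2$ block. By (4),

$$\det(I-zB^{(12)})=\det\begin{pmatrix}z&z-1-g\\ 1&z-zg\end{pmatrix}=1-z+z^2+(1-z^2)g.$$

By (6), $B^{(12)}$ is $\theta$-stable. It has the edge $m+2\to1$, which $B$ lacks.

Now take $k$ disjoint copies of this model and add isolated outcomes. The result is nilpotent and has $\tau=k$. A set of fewer than $k$ targets misses an entire copy, in which we can apply the transposition. Hence $\iota_\theta=k$. Setting $Q_0(\theta)=(m+2)Q_1$ covers all three cases. ∎

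### A.2 Proof of Theorem 5

**Proof** Take $a,b$ from Lemma 10. Let $K\ge2$ bound their degrees and let $H\ge1$ bound the moduli of their coefficients. These constants depend only on $\theta$. Take $T$ from Lemma 11, and put $F=T-T^\top$ and $J=\{1,\dots,L^2\}$. The matrix $T$ has zero diagonal, and $|F_{pq}|$ is within $2/L$ of $1$ for $p\ne q$.

*Step 1: the desired powers.* Let $\chi_p$ for $p\in[Q]$, and $\xi_{pr}$ for $p\in[Q]$ and $r\in J$, be independent uniform signs. The two groups will be the level sets of $\chi$. Define

$$\Xi_{pr}=\begin{cases}\xi_{pr}F_{pr}\chi_r,& r\in J\text{ and }\chi_p\ne\chi_r,\\ 0,&\text{otherwise,}\end{cases}$$

and define $M_1,\dots,M_K$ by

$$\sum_{t=1}^Kz^tM_t=\{a(z)T-b(z)T^\top\}\operatorname{diag}(\chi)+z\,\Xi. \tag{7}$$

The right side is a sum of terms $f_c(z)u_cv_c^\top$, where $f_c(z)=\sum_tf_{ct}z^t$. There are three types:

1. For each $e$, take $u=\mathbf 1_{U_e}$, $v=\operatorname{diag}(\chi)\mathbf 1_{V_e}$ and $f=L^{-3}a$.
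2. For each $e$, take $u=\mathbf 1_{V_e}$, $v=\operatorname{diag}(\chi)\mathbf 1_{U_e}$ and $f=-L^{-3}b$.
3. For each $r\in J$ and each residue class modulo 5, take $u$ to be column $r$ of $\Xi$ restricted to that class, $v=\mathbf 1_{\{r\}}$ and $f=z$.

For large $Q$ there are $N\le L^8$ terms, and all these vectors lie in $[-2,2]^Q$. Each vector is supported within one residue class. Within each term the two supports are disjoint, using $\Xi_{rr}=0$ for type 3. Thus condition (a) of Lemma 12 holds.

*Step 2: choosing the signs.* If $v_c$ has type 3, then $|v_c^\top u_d|\le2$. Otherwise $v_c^\top u_d$ is a sum of at most $Q$ independent signs with coefficients bounded by 2. These signs are the $\chi_p$ when $u_d$ has type 1 or 2. When $u_d$ has type 3, they are the $\xi_{pr}$ after conditioning on $\chi$. Hoeffding's inequality and a union bound show that condition (b) fails with probability at most

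$$2N^2\exp(-Q^{1/3}/8).$$

We also require the following property.

(P) For all distinct $p,q\in[Q]$, every residue class modulo 5 contains an $r\in J$ with $\chi_r\ne\chi_p$, $\xi_{pr}=-1$ and $\xi_{qr}=1$.

Fix $p$, $q$ and the class, and condition on $\chi_p$. There are at least $L^2/5-2$ candidates $r\ne p$, and each succeeds independently with probability $1/8$. Hence (P) fails with probability at most $5Q^2(7/8)^{L^2/5-2}$.

Both failure probabilities tend to zero. For large $Q$ we can therefore fix signs satisfying (b) and (P). Let $B$ be given by Lemma 12, for a constant $\delta\in(0,1/2)$ chosen in the next step. It is nilpotent and has zero diagonal.

*Step 3: stability.* Let $p<q$ and $\chi_p=\chi_q=s$. The block of $\Xi$ on rows and columns $p,q$ is zero. By (7) and Lemmas 11 and 12, each coefficient of each entry of $R_{[p,q]}(z)$ is within $\delta+2H/L$ of the corresponding coefficient in

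$$\begin{pmatrix}1&s\,a(z)\\-s\,b(z)&1\end{pmatrix}. \tag{8}$$

In particular, $\beta_{pq}$ and $\beta_{qp}$ are within that distance of $s$ and $-s$.

If the block equalled (8) exactly, the right side of (5) would be $\Gamma(z)$, since conjugation by $\operatorname{diag}(1,s)$ removes $s$. That right side is a fixed polynomial in $z$ and the $4K$ nonconstant coefficients of the block. By uniform continuity on compact sets, it is within $1/4$ of $\Gamma(z)$ throughout $|z|\le1/\theta$ once $\delta+2H/L$ is below a positive constant depending only on $\theta$. By Lemma 10, it then has no zero in that disc.

This proves (i) for small $\delta$ and large $Q$, simultaneously for all pairs within a group. The entries of $B^{(pq)}$ in positions $(p,q)$ and $(q,p)$ are $1/\beta_{qp}$ and $1/\beta_{pq}$. Taking $\delta+2H/L$ small in terms of $\varepsilon$ also gives (iii).

*Step 4: the graphs differ.* Keep $p,q$ as above. Choose a residue class disjoint from the support of $v_{c(p)}$, and take $r$ in that class as in (P). Since $\chi_r\ne s$, we have $r\notin\{p,q\}$. By (7) and Lemma 12(ii),

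$$\beta_{pr}=(M_1)_{pr}=(1+\xi_{pr})F_{pr}\chi_r=0.$$

On the other hand, $|(M_1)_{qr}|=2|F_{qr}|\ge2-4/L$, so $\beta_{qr}\ne0$. Outcome $p$ receives the equation of outcome $q$ in $B^{(pq)}$. Hence the edge $r\to p$ belongs to $\mathcal G(B^{(pq)})$ and not to $\mathcal G(B)$. This proves (ii). ∎

### A.3 Proof of Lemma 8

**Proof** By (2), $I-zB^\pi=(1-z)I+zD_\pi^{-1}W$, which gives (4). For $\pi=(pq)$ we have $\det D_\pi=-\beta_{pq}\beta_{qp}$ and

$$D_\pi-I=-P\begin{pmatrix}1&\beta_{pq}\\ \beta_{qp}&1\end{pmatrix}P^\top,$$

where the columns of $P$ are the $p$th and $q$th coordinate vectors. If $B$ is nilpotent, then $I-zB$ has determinant 1 and inverse $R(z)$. Taking determinants in (4) and using $\det(I-XY)=\det(I-YX)$ gives (5). ∎

### A.4 Proof of Proposition 9

**Proof** Suppose that $B$ is stable and that every transposition is admissible and gives a stable member. For a permutation $\sigma$, put

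$$\omega(\sigma)=\operatorname{sgn}(\sigma)\prod_qW_{\sigma(q),q}.$$

Since $\det D_\pi=\omega(\pi)$, the Leibniz expansion of (4) gives, for admissible $\pi$,

$$\omega(\pi)\det(I-zB^\pi)=\sum_\sigma\omega(\sigma)\,z^{\#\{q:\ \sigma(q)\ne\pi(q)\}}. \tag{9}$$

A real stable matrix $C$ has $\det(I-C)>0$. At $z=1$, the right side of (9) is $\det(I-B)$. Hence $\omega(\pi)>0$ for every transposition $\pi$.

For a matrix $C$ with zero trace, write $e_2(C)=-\tfrac12\operatorname{tr}C^2$, so that

$$\det(I-zC)=1+e_2(C)z^2-\tfrac13(\operatorname{tr}C^3)z^3+O(z^4).$$

Let $\mathcal T$ be the set of transpositions. Applying (9) to the identity gives

$$\sum_{\pi\in\mathcal T}\omega(\pi)=e_2(B)>0,\qquad \sum_{\sigma\text{ a 3-cycle}}\omega(\sigma)=-\tfrac13\operatorname{tr}B^3. \tag{10}$$

Next take the coefficient of $z^2$ in (9) and sum over $\pi\in\mathcal T$:

$$\sum_{\pi\in\mathcal T}\omega(\pi)e_2(B^\pi)=\sum_{\pi,\pi'\in\mathcal T}\omega(\pi\pi').$$

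Among the products $\pi\pi'$, the identity occurs $\binom Q2$ times and every 3-cycle occurs three times. In all remaining terms, $\pi$ and $\pi'$ are disjoint, so $\omega(\pi\pi')=\omega(\pi)\omega(\pi')>0$. Therefore

$$\sum_{\pi\in\mathcal T}\omega(\pi)e_2(B^\pi)\ge\binom Q2-\operatorname{tr}B^3. \tag{11}$$

Stability gives $e_2(B^\pi)<Q/2$. When $Q=3$, one eigenvalue is real, so in fact $e_2(B^\pi)<1$. Put $\kappa=1$ for $Q\le3$ and $\kappa=Q/2$ for $Q\ge4$. Then (10) and (11) imply

$$\binom Q2<\kappa\,e_2(B)+\operatorname{tr}B^3. \tag{12}$$

We show that this is impossible.

*Case $Q=2$.* Here $\operatorname{tr}B^3=0$ and $e_2(B)<1$, contradicting (12).

*Case $Q=3$.* The characteristic polynomial of $B$ is $(\lambda-r)(\lambda^2+r\lambda+y)$ for some $r,y\in(-1,1)$. Thus $e_2(B)=y-r^2$ and $\operatorname{tr}B^3=3ry$. By (10), $y>0$. Inequality (12) reads $3<y(1+3r)-r^2$. The right side is less than 1 if $r\le0$. It is less than $1+3r-r^2<3$ if $0<r<1$. Both cases give a contradiction.

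*Case $Q\ge4$.* Define

$$\psi(\lambda)=\frac{Q-1}{2}-\frac32\lambda+\frac Q4\lambda^2-\lambda^3.$$

Since $\operatorname{tr}B=0$, inequality (12) says that the sum of $\operatorname{Re}\psi(\lambda)$ over the eigenvalues of $B$ is negative. However, for $|\lambda|=1$ and $x=\operatorname{Re}\lambda$,

$$\operatorname{Re}\psi(\lambda)=(1-x)\left\{\left(2x+\tfrac12\right)^2+\tfrac14\right\}+\frac{Q-4}{4}(1+2x^2)\ge0.$$

The function $\operatorname{Re}\psi$ is harmonic, so it is nonnegative throughout the unit disc. This is again a contradiction. ∎

### A.5 Proof of Lemma 10

**Proof** Put $h=1-z$ and $\zeta=zh$. Since $z+h=1$ and $z^2+h^2=1-2\zeta$, expanding the determinant gives

$$\Gamma=(z+ha)(z+hb)+(h+ha)(h+hb)=\frac{1-4\zeta+(1+2ha)(1+2hb)}{2}.$$

For a positive integer $n$, define $a$ and $b$ by

$$1+2ha=\left(1+\frac{2\zeta}{n}\right)^n,\qquad 1+2hb=(1+4\zeta)\left(1-\frac{2\zeta}{n}\right)^n.$$

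Both right sides are polynomials in $\zeta$ of the form $1+2\zeta+O(\zeta^2)$. Hence $a$ and $b$ are real polynomials of the form $z+O(z^2)$. Moreover,

$$\Gamma-1=\frac{1+4\zeta}{2}\left\{\left(1-\frac{4\zeta^2}{n^2}\right)^n-1\right\}.$$

This tends to zero uniformly on $|z|\le1/\theta$ as $n\to\infty$. ∎

### A.6 Proof of Lemma 11

**Proof** For $0\le\ell<L$, let $d_\ell(p)$ be the binary digit of $p-1$ with weight $2^\ell$. Let $x_\ell(p)=\lfloor(p-1)/2^{\ell+1}\rfloor$ be the number formed by the higher digits. Comparing two integers at their highest differing digit gives

$$\mathbf 1\{p<q\}=\sum_{\ell=0}^{L-1}\mathbf 1\{d_\ell(p)=0,\ d_\ell(q)=1\}\,\mathbf 1\{x_\ell(p)=x_\ell(q)\}.$$

Let $\mathcal P$ be the set of the first $L^3$ primes. Define $T_{pq}$ by replacing the last indicator with

$$L^{-3}\sum_{m\in\mathcal P}\mathbf 1\{x_\ell(p)\equiv x_\ell(q)\pmod m\}.$$

This equals 1 when $x_\ell(p)=x_\ell(q)$. Otherwise it is at most $L^{-2}$, because a nonzero integer of modulus below $2^L$ has at most $L$ prime divisors. The total error is therefore at most $1/L$.

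For each $\ell$, each $m\in\mathcal P$ and each residue $y$ modulo $m$, let

$$U=\{p:d_\ell(p)=0,\ x_\ell(p)\equiv y\},\qquad V=\{q:d_\ell(q)=1,\ x_\ell(q)\equiv y\}.$$

These sets are disjoint, and $T$ is the sum of the matrices $L^{-3}\mathbf 1_U\mathbf 1_V^\top$. Split each such matrix into 25 terms by intersecting $U$ and $V$ with the residue classes modulo 5. By Chebyshev's bound the $n$th prime is $O(n\log n)$. The number of terms is thus at most $25L\sum_{m\in\mathcal P}m=O(L^7\log L)$. ∎

### A.7 Proof of Lemma 12

**Proof** *Step 1: auxiliary vectors.* Put $n=\lceil Q^{5/6}\rceil$. Choose pairwise disjoint blocks in $[Q]\setminus J$, each of size $2n$, as follows:

- for each ordered pair $c\ne d$, a block $\Lambda_{cd}$ that avoids the supports of $u_c,v_c,u_d,v_d$;
- for each $c$ and each $1\le k\le K-1$, a block $\Lambda'_{ck}$ that avoids the supports of $u_c,v_c$.

The blocks and $J$ together occupy at most $2n(N^2+NK)+L^2=o(Q)$ indices. Each block must avoid at most $4\lceil Q/5\rceil$ further indices. For large $Q$, the blocks can therefore be chosen one after another.

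For a block $\Lambda$, consider the vectors in $[-1,1]^Q$ that are supported on $\Lambda$ and orthogonal to all $2N$ vectors $u_c,v_c$. They form a nonempty compact polytope. A vertex of this polytope has at most $2N$ coordinates in $\Lambda$ strictly between $-1$ and $1$. Otherwise a nonzero vector supported on those coordinates would satisfy all the orthogonality constraints, and we could move from the vertex in both directions along it. This is the familiar argument from discrepancy theory (Beck and Fiala, 1981).

A vertex thus has squared norm at least $2n-2N\ge n$. After normalization, it is a unit vector with entries of modulus at most $Q^{-5/12}$. Call this vector $y_{cd}$ for the block $\Lambda_{cd}$ and $w_{ck}$ for the block $\Lambda'_{ck}$. These vectors are orthonormal, and each is orthogonal to every $u_c$ and $v_c$.

*Step 2: exact orthogonality.* Define

$$\tilde v_c=v_c+Q^{1/3}\sum_{d\ne c}y_{cd},\qquad \tilde u_d=u_d-Q^{-1/3}\sum_{c\ne d}(v_c^\top u_d)\,y_{cd}.$$

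By (b) and the disjointness of the blocks, these corrections change each coordinate by at most $Q^{-1/12}$. For $c\ne d$, the only auxiliary vector common to the two sums is $y_{cd}$, so

$$\tilde v_c^\top\tilde u_d=v_c^\top u_d-v_c^\top u_d=0.$$

By (a) and the choice of blocks, $\tilde u_c$ and $\tilde v_c$ have disjoint supports. Hence $\tilde v_c^\top\tilde u_d=0$ for all $c,d$. Each $w_{ck}$ is also orthogonal to all the corrected vectors.

*Step 3: the matrix and its powers.* Extend the notation by $w_{c0}=\tilde v_c$ and $w_{cK}=0$, and set

$$B=\sum_{c=1}^N\sum_{k=1}^K(f_{ck}\tilde u_c+w_{ck})\,w_{c,k-1}^\top. \tag{13}$$

The two factors in each term have disjoint supports, so $B$ has zero diagonal. The orthogonality relations give

$$B\tilde u_c=0,\qquad Bw_{ck}=f_{c,k+1}\tilde u_c+w_{c,k+1}\quad(1\le k\le K-1).$$

Multiplying (13) repeatedly on the left by $B$ therefore yields

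$$B^t=\sum_{c=1}^N\sum_{k=t}^K(f_{ck}\tilde u_c+w_{ck})\,w_{c,k-t}^\top\quad(1\le t\le K),\qquad B^{K+1}=0.$$

For each $c$, the term with $k=t$ differs from $f_{ct}u_cv_c^\top$ by $O(HQ^{-1/12})$ in every entry. Each term with $k>t$ has entries of size $O(HQ^{-5/12})$. The entries of $B^t-M_t$ are thus $O(KHL^8Q^{-1/12})$, which tends to zero. This proves (i).

*Step 4: exact entries.* An index $q\in J$ lies in no block, so (13) gives

$$\beta_{pq}=\sum_c\{f_{c1}\tilde u_c(p)+w_{c1}(p)\}\,v_c(q).$$

The index $p$ lies in at most one block. Hence there is at most one $c$ for which $\tilde u_c(p)\ne u_c(p)$ or $w_{c1}(p)\ne0$. Let $c(p)$ be that index, or any index if there is none. If $v_{c(p)}(q)=0$, the sum equals $(M_1)_{pq}$. This proves (ii). ∎

### A.8 Proof of Corollary 13

**Proof** Assign to each outcome the subset of the $k$ components that are its parents. In case (i), at least three outcomes receive the empty set. In case (ii), there are $2^k<Q/2$ possible subsets, so again three outcomes receive the same one. Two of the three, say $p$ and $q$, lie in the same group of Theorem 5.

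Apply (2) with $\pi=(pq)$ at every visit. This exchanges and rescales rows $p$ and $q$ of $A$, and so preserves all $k$ known sets of children. By Theorem 5, the new model is $\theta$-stable and has a different instantaneous graph. The data have the same distribution under both models. The events that an estimator returns one graph or the other are disjoint, so one of them has probability at most $1/2$. ∎
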